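# Nonlinear Combinations of Quadratic Subsystem Lyapunov Functions: A Logarithmic Gain and No More

Claude

*Autonomous unpublished manuscript*

**Abstract**

A block diagonal quadratic Lyapunov function for $m$ coupled linear subsystems is a weighted sum of quadratic Lyapunov functions of the subsystems. We determine, up to a constant, how much can be gained by combining these functions nonlinearly. If any function of strict quadratic subsystem Lyapunov functions establishes stability of $\dot x=Ax$, then a weighted sum does so once the coupling is divided by more than $1+2\log(2m^2)$. An example with scalar subsystems shows that a factor of order $\log m$ can be necessary.

Two further results mark the limits of this bound. For the Lyapunov functions of absolute stability theory, which may depend on the signs of the states, the gain is unbounded already with four states. In discrete time, a monotone norm of *arbitrary* subsystem norms improves the block diagonal quadratic bound on the contraction rate by a factor of at most 40, whatever the number and sizes of the subsystems.

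## 1 Notation and preliminaries

We write $\|x\|$ for the Euclidean norm, $u_j$ for the $j$th unit vector, $\oplus$ for the block diagonal sum, and $\mathbf E$ for expectation. Logarithms are natural. Inequalities between symmetric matrices refer to the semidefinite order.

Our main concern is the interconnection

$$\dot x_i=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j,\qquad x_i\in\mathbb R^{k_i},\quad i=1,\dots,m, \tag{1}$$

abbreviated $\dot x=Ax$. For $\theta\ge0$, let $A_\theta$ be $A$ with its off-diagonal blocks multiplied by $\theta$. Thus $A_0=\bigoplus A_{ii}$ and $A_\theta=\theta A+(1-\theta)A_0$.

A *Lyapunov function* for $A$ is a continuous, positive definite, radially unbounded function which is nonincreasing along the solutions of (1). Following Boyd and Yang [BY89], we call $A$ *structured Lyapunov stable* (SLS) if $A^TP+PA\le0$ for some positive definite $P\in\bigoplus\mathbb R^{k_i\times k_i}$. When every $k_i=1$ we say *diagonal-SLS*.

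## 2 Composite Lyapunov functions

Boyd and Yang reduce a number of stability questions to the search for a quadratic Lyapunov function with a prescribed structure. In their §5.3 they contrast their test with that of Brayton and Tong [BT79], which allows any convex Lyapunov function. This suggests keeping the structure, giving up the quadratic form, and asking how much better one can do.

**Definition 1** *A* composite Lyapunov function *for $A$ is a Lyapunov function of the form*

$$V(x)=\phi(x_1^TP_1x_1,\dots,x_m^TP_mx_m), \tag{2}$$

*where $P_i>0$ and $A_{ii}^TP_i+P_iA_{ii}<0$ for each $i$.*

The function $\phi$ need not be smooth, convex, monotone or homogeneous. A linear $\phi$ gives a block diagonal quadratic form. For scalar subsystems with $A_{ii}<0$, the definition covers every Lyapunov function which depends only on $|x_1|,\dots,|x_m|$.

We compare the two classes by the coupling they tolerate. Let $\gamma(m)$ be the least number with the following property: whenever a matrix $A$ with $m$ diagonal blocks, of any sizes, has a composite Lyapunov function, $A_\theta$ is SLS for $0\le\theta<1/\gamma(m)$. Our main result is that, for an absolute constant $c$ and all large $m$,

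$$\frac{\log m}{c}\le\gamma(m)\le1+2\log(2m^2). \tag{3}$$

Composite functions are a classical tool for large systems; see Šiljak [Sil78], and for a recent treatment Davydov, Jafarpour and Bullo [DJB21]. They are usually constructed from a comparison system. Sootla, Zheng and Papachristodoulou [SZP19] show that stability of their comparison system already yields a block diagonal quadratic Lyapunov function.

The closest general results come from Banach space theory and concern discrete time. Johnson and Jones [JJ78] proved that a bounded operator on $L_p$ becomes bounded on $L_2$ after a change of density. Krivine's lattice form of Grothendieck's inequality [Kri74] implies that if $T$ is nonexpansive in a norm depending only on the absolute values of the coordinates, then $\inf_F\sigma_{max}(FTF^{-1})\le K_G$. Here $F$ is diagonal and $K_G$ is Grothendieck's constant. One might therefore expect $\gamma(m)$ to be bounded, and (3) shows that it is not.

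Logarithmic gaps are known for semidefinite relaxations of quadratic maximization, through the work of Nemirovski, Roos and Terlaky [NRT99], Kashin and Szarek [KS03], and Alon, Makarychev, Makarychev and Naor [AMMN06]. Our upper bound uses the rounding argument of [NRT99]. The examples in those papers concern one symmetric matrix and one constraint set. Our lower bound needs a different construction, since a stable symmetric matrix always admits $P=I$, and a Lyapunov function must work at all relative sizes of the $x_i$. We know of no earlier upper bound on $\gamma(m)$, and no earlier lower bound which grows with $m$.

In §3 we prove the upper bound in (3), and in §4 we construct the example which gives the lower bound. In §5 we show that no such bound holds for the larger class of Brayton and Tong. In §6 we return to discrete time and extend Krivine's bound, with a larger constant, to subsystems carrying arbitrary norms.

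## 3 Weighted sums

**Theorem 3.1** *Suppose that $A$ has a composite Lyapunov function (2), and let $\ell=2\log(2m^2)$. If $0\le\theta<1/(1+\ell)$, there are $\lambda_i>0$ such that $P=\bigoplus\lambda_iP_i$ satisfies $A_\theta^TP+PA_\theta<0$.*

**Proof**

Change coordinates in each block so that $P_i=I$, and suppose that there are no such $\lambda_i$. We begin with the usual alternative (compare [BBP78] and [BY89, theorem 7.1]): there is a nonzero $X\ge0$ with

$$\operatorname{Tr}(A_\theta X)_{ii}\ge0,\qquad i=1,\dots,m. \tag{4}$$

Indeed, as $X\ge0$ ranges over the matrices of trace one, the left sides of (4) form a compact convex set. If this set missed $\mathbb R^m_+$, a strictly separating vector $\lambda\ge0$, slightly increased, would supply the weights.

Let $K$ be the convex hull of $\{V\le1\}$. It is a compact neighborhood of the origin. It is mapped into itself by $e^{tA}$, $t\ge0$, and by every block diagonal orthogonal matrix. Put $r_i^2=\operatorname{Tr}X_{ii}$ and

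$$\mathcal T=\{x\mid \|x_i\|=r_i,\ i=1,\dots,m\}.$$

The block diagonal orthogonal matrices act transitively on $\mathcal T$. We may therefore scale $X$ so that $\mathcal T$ lies in the boundary of $K$.

Let $y\neq0$ be an outer normal to $K$ at a point of $\mathcal T$. Then $\max_{z\in K}y^Tz=\sum\|y_i\|r_i>0$. Set $w_i=\|y_i\|/r_i$ if $r_i>0$, set $w_i=0$ otherwise, and let $W=\bigoplus w_iI$. For $x\in\mathcal T$ and $z\in K$,

$$x^TWz\le\sum\|y_i\|\,\|z_i\|\le\sum\|y_i\|r_i=x^TWx,$$

where the second inequality follows by aligning each $z_i$ with $y_i$. Taking $z=e^{tA}x$ and differentiating at $t=0$, we obtain

$$q(x):=x^TWAx\le0\qquad\text{for all }x\in\mathcal T. \tag{5}$$

Let $\delta=-\sum w_i\operatorname{Tr}A_{ii}X_{ii}$. Since $A_{ii}+A_{ii}^T<0$, each $w_i\operatorname{Tr}A_{ii}X_{ii}$ is nonpositive and $\delta>0$. We claim that

$$q(z)\le\delta\qquad\text{whenever }\|z_i\|\le r_i\text{ for all }i. \tag{6}$$

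Independently for each $i$ with $r_i>0$, take a random vector $\xi_i$ with $\|\xi_i\|=r_i$ and $\mathbf E\,\xi_i\xi_i^T=X_{ii}$. For instance, choose an eigenvector of $X_{ii}$ of length $r_i$, with probability proportional to its eigenvalue. The equation $\|z_i+t\xi_i\|^2=r_i^2$ has two real roots with product $-\beta_i$, where $\beta_i=1-\|z_i\|^2/r_i^2\in[0,1]$. Given $\xi_i$, choose a root $t_i$ at random so that its mean is zero. Its second moment is then $\beta_i$.

The vector $x$ with blocks $z_i+t_i\xi_i$, and zero blocks where $r_i=0$, lies in $\mathcal T$. By (5),

$$0\ge\mathbf E\,q(x)=q(z)+\sum_{r_i>0}w_i\beta_i\operatorname{Tr}A_{ii}X_{ii}\ge q(z)-\delta,$$

which proves (6).

Now we round $X$ as in [NRT99]. Write $X=UU^T$ with $U^T(WA+A^TW)U$ diagonal, and let $\zeta=U\sigma$, where $\sigma$ is a vector of independent fair signs. Then $q(\zeta)=\operatorname{Tr}WAX$ for every $\sigma$.

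If $r_i=0$, then $\zeta_i=0$. Otherwise $\|\zeta_i\|^2/r_i^2$ is a convex combination of terms $(v^T\sigma)^2$ with $\|v\|=1$. With $g$ an independent standard normal variable,

$$\mathbf E\,e^{(v^T\sigma)^2/4}=\mathbf E\,e^{g\,v^T\sigma/\sqrt2}\le\mathbf E\,e^{g^2/4}=\sqrt2 .$$

By convexity, $\sum_{r_i>0}\exp(\|\zeta_i\|^2/4r_i^2)$ has mean at most $\sqrt2\,m$. For some $\sigma$ we thus have $\|\zeta_i\|^2\le\ell r_i^2$ for all $i$, and (6) gives $\operatorname{Tr}WAX\le\ell\delta$. Finally (4) yields

$$0\le\operatorname{Tr}WA_\theta X\le\theta\ell\delta-(1-\theta)\delta<0,$$

a contradiction. ■

**Remark**

For scalar subsystems the bound can be expressed in terms of the interconnection graph. In this case (5) reads $\sum_{i\ne j}w_iA_{ij}r_ir_j\sigma_i\sigma_j\le\delta$ for all signs $\sigma_i$. It follows that $\operatorname{Tr}WA_\theta X\le(\theta\kappa-1)\delta$, where $\kappa$ is the Grothendieck constant of the graph, so $\theta<1/\kappa$ suffices. By [AMMN06], $\kappa=O(\log\chi)$ for a graph of chromatic number $\chi\ge2$. The gain is therefore bounded for bipartite networks and for networks of bounded degree.

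## 4 An example

**Theorem 4.1** *There is an absolute constant $c$ such that, for every sufficiently large $m$, some $A\in\mathbb R^{m\times m}$ with diagonal entries in $[-2,-1/2]$ has the following properties.*

*(a) $A$ has a convex, continuously differentiable Lyapunov function $V$, homogeneous of degree two, which depends only on $x_1^2,\dots,x_m^2$ and satisfies $\dot V<0$ for $x\ne0$.*

*(b) $A_\theta$ is not diagonal-SLS for any $\theta\ge c/\log m$.*

We first describe the idea. The network amplifies a $d$-dimensional family of signals. Fast lossless exchanges between pairs of nodes allow a small change in the weights of $V$ to redistribute this amplification among the $d$ directions. With constant weights this does not help, since the total over the $d$ directions is unchanged. But the magnitudes of the states reveal $d/2$ directions in which the present signal is small, and state dependent weights can move all the amplification there.

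Fast skew-symmetric terms are used in a related way in stabilization by rotation [CDI07]. The next lemma finds the $d/2$ directions. It is a sampled version of a standard estimate of Kolmogorov width by Gaussian mean width.

**Lemma 4.2** *Let $d$ be even and sufficiently large, and let $N=d^3$. There is a $G\in\mathbb R^{N\times d}$, with $0<G^TG\le2I$, such that the following holds. For every $f\in\mathbb R^N_+$ with $\sum f_i\le3$ there is an orthogonal projection $R$ of rank $d/2$ for which*

$$\|Rg\|^2\le\frac6{\log d}\qquad\text{whenever }(Gg)_i^2\le f_i\text{ for all }i.$$

**Proof**

Let $G$ have rows $a_i^T/\sqrt N$, where the $a_i$ are independent standard Gaussian vectors. Then $\mathbf E\operatorname{Tr}(G^TG-I)^2=d(d+1)/N\to0$.

We use the inequality of Vapnik and Chervonenkis [VC71]. If a class of sets cuts at most $s$ subsets from any $2N$ points, and $N\ge2/\eta^2$, then with probability at least $1-4se^{-\eta^2N/8}$ every set in the class has sample frequency within $\eta$ of its probability. Closed half-spaces in $\mathbb R^d$ cut at most $(2N+1)^{d+1}$ subsets, so for intersections of $d$ half-spaces $\log s=O(d^2\log d)$.

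Taking $\eta=1/4$, we can fix the $a_i$ so that $0<G^TG\le2I$, and so that every such intersection of Gaussian measure at most $1/4$ contains at most $N/2$ of the $a_i$.

Given $f$, let $\mathcal B$ be the compact set $\{g\mid(Gg)_i^2\le f_i\text{ for all }i\}$. For $j=1,\dots,d/2$ choose $g_j\in\mathcal B$ as far as possible from the span of its predecessors. These distances are nonincreasing; let $t$ be the last. Let $R$ project onto a subspace of dimension $d/2$ orthogonal to all the $g_j$. Then $\|Rg\|\le t$ on $\mathcal B$.

Suppose $t>0$, and put

$$Q=\{a\mid |a^Tg_j|\le t\sqrt{\log d},\ j=1,\dots,d/2\}.$$

For a standard Gaussian $a$, the conditional law of $a^Tg_j$ given $a^Tg_1,\dots,a^Tg_{j-1}$ is normal with variance at least $t^2$. A standard normal variable exceeds $\sqrt{\log d}$ in magnitude with probability at least $d^{-2/3}$ when $d$ is large. Hence $Q$ has measure at most $(1-d^{-2/3})^{d/2}\le1/4$.

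At least $N/2$ of the $a_i$ therefore lie outside $Q$, and for each of them $f_i\ge t^2(\log d)/N$. Summing gives $t^2\le6/\log d$. ■

**Proof of theorem 4.1**

*The system.* Take $d$, $N$ and $G$ from the lemma. Let $(b_\alpha,c_\alpha)$ run through the following pairs of orthogonal vectors in $\mathbb R^d$:

$$(u_j,u_k),\quad j<k;\qquad\qquad(u_j+u_d,\ u_j-u_d),\quad j<d.$$

We use $p=N+d(d+1)-2$ nodes, namely $1,\dots,N$ and two nodes $\alpha',\alpha''$ for each pair. Define $C\in\mathbb R^{p\times d}$ by

$$(Cg)_i=(Gg)_i\quad(1\le i\le N),\qquad(Cg)_{\alpha'}=\frac{b_\alpha^Tg}{\sqrt d},\qquad(Cg)_{\alpha''}=\frac{c_\alpha^Tg}{\sqrt d}.$$

The first family of pairs contributes at most $\|g\|^2$ to $\|Cg\|^2$, and the second at most $2\|g\|^2$. Thus $\|Cg\|^2\le5\|g\|^2$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $C$. Let $J$ be the skew-symmetric matrix with $(Jz)_{\alpha'}=z_{\alpha''}$, $(Jz)_{\alpha''}=-z_{\alpha'}$, and $(Jz)_i=0$ for $1\le i\le N$. Put

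$$M=\rho I-N\Pi+\epsilon^{-1}J,\qquad\rho=\frac{\log d}{144},$$

where $\epsilon>0$ will be chosen last.

Each node $i$ carries $N$ scalar states $x_{i1},\dots,x_{iN}$, and $A$ is defined by

$$\dot x_{il}=-x_{il}+(Mz)_i,\qquad z_i=\frac1N\sum_lx_{il}. \tag{7}$$

Its diagonal entries are $-1+\rho/N-\Pi_{ii}$, which lie in $[-2,-1/2]$.

*Failure of diagonal forms.* Let $g$ be standard Gaussian in $\mathbb R^d$, and set $x_{il}=(Cg)_i$. Then $z=Cg$ and $\Pi z=0$. Also $\mathbf E\,z_i(Jz)_i=0$ for every node, because $b_\alpha^Tc_\alpha=0$. If $a$ denotes the diagonal entry of $A$ belonging to $x_{il}$, then

$$\mathbf E\,x_{il}(A_\theta x)_{il}=\big(a+\theta(\rho-1-a)\big)\mathbf E\,z_i^2\ge\big(\theta(\rho-\tfrac12)-2\big)\mathbf E\,z_i^2 .$$

For $\rho\ge2$ and $\theta\ge3/\rho$, it follows that $\mathbf E\,x^TPA_\theta x>0$ for every positive diagonal $P$. Hence $A_\theta$ is not diagonal-SLS.

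*The Lyapunov function.* Let $\Sigma=\{f\in\mathbb R^N_+\mid\sum f_i\le1\}$. For $f^0\in\Sigma$, apply the lemma to the vector with entries $f^0_i+2/N$, and associate the resulting projection $R$ with the open set $\{f\mid f_i<f_i^0+1/N\text{ for all }i\}$. Finitely many of these sets cover $\Sigma$.

Averaging the corresponding matrices $2R$ with a smooth partition of unity gives a symmetric matrix $\Theta(f)$, smooth near $\Sigma$. For $f\in\Sigma$ it satisfies $0\le\Theta(f)\le2I$, $\operatorname{Tr}\Theta(f)=d$, and

$$g^T\Theta(f)g\le\frac{12}{\log d}\qquad\text{whenever }(Gg)_i^2\le f_i+\frac1N\text{ for all }i. \tag{8}$$

For a symmetric $S$ of trace zero we have

$$g^TSg=\sum_{j<k}2S_{jk}g_jg_k+\sum_{j<d}S_{jj}(g_j^2-g_d^2).$$

Taking $S=\Theta(f)-I$, we find smooth functions $\tau_\alpha$, with $|\tau_\alpha|\le2$ on $\Sigma$, such that

$$\sum_\alpha\tau_\alpha(f)(b_\alpha^Tg)(c_\alpha^Tg)=g^T\Theta(f)g-\|g\|^2. \tag{9}$$

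Let $e_i=N^{-1}\sum_lx_{il}^2$ be the energy of node $i$. For $x\ne0$ define

$$V_0=\sum_{\text{all nodes}}e_i,\qquad f=\frac{(e_1,\dots,e_N)}{V_0},\qquad V_1=6\rho d\sum_\alpha\tau_\alpha(f)\,e_{\alpha'},$$

and let $V=V_0+\epsilon V_1$, with $V(0)=0$.

The function $V_1$ does not depend on $\epsilon$. It is homogeneous of degree two and smooth away from the origin, so its Hessian is bounded. For small $\epsilon$, then, $V$ is positive definite, convex and continuously differentiable. It depends only on the squares of the states.

*The derivative.* Write $A=A'+\epsilon^{-1}A''$, where $A''$ comes from $J$. Along $\dot x=A''x$ we have $\dot e_i=2z_i(Jz)_i$. This flow conserves $V_0$ and $f$, and gives $\dot e_{\alpha'}=2z_{\alpha'}z_{\alpha''}$. Therefore, along (7),

$$\tfrac12\dot V=-V_0+\rho\|z\|^2-N\|\Pi z\|^2+6\rho B(z)+\tfrac\epsilon2\nabla V_1^TA'x, \tag{10}$$

where $B(z)=d\sum_\alpha\tau_\alpha(f)z_{\alpha'}z_{\alpha''}$.

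By homogeneity we may assume that $V_0=1$. Write $z=Cg+\eta$ with $\eta=\Pi z$, so that $\|z\|^2\le5\|g\|^2+\|\eta\|^2$. For fixed $f$, the matrix of the quadratic form $B$ has norm at most $d$. By (9),

$$B(z)\le g^T\Theta g-\|g\|^2+2\sqrt5\,d\,\|g\|\,\|\eta\|+d\|\eta\|^2 .$$

Since $12\sqrt5\,d\,\|g\|\,\|\eta\|\le\|g\|^2+180d^2\|\eta\|^2$, we get

$$\|z\|^2+6B(z)\le6\,g^T\Theta g+187d^2\|\eta\|^2. \tag{11}$$

For $1\le i\le N$ we have $z_i^2\le e_i=f_i$, and so

$$|(Gg)_i|\le\sqrt{f_i}+\|\eta\|\le(f_i+1/N)^{1/2}(1+N\|\eta\|^2)^{1/2}.$$

Applying (8) to $g/(1+N\|\eta\|^2)^{1/2}$ gives $6\rho\,g^T\Theta g\le\frac12(1+N\|\eta\|^2)$. Together with (10) and (11), this yields

$$\tfrac12\dot V\le-\tfrac12-\big(\tfrac12d^3-187\rho d^2\big)\|\eta\|^2+\tfrac\epsilon2\nabla V_1^TA'x .$$

The expression in parentheses is positive for large $d$. With $d$ fixed, $\nabla V_1^TA'x$ is bounded on $\{V_0=1\}$ and does not depend on $\epsilon$. Thus $\dot V\le-V_0/2$ for small $\epsilon$.

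*The dimension.* The system has $pN\le2d^6$ states. Given a large $m$, take the largest even $d$ with $2d^6\le m$. Bring the number of states up to $m$ by appending uncoupled equations $\dot x_j=-x_j$, and add their squares to $V$. Since $\log d\ge(\log m)/7$, we have $3/\rho\le c/\log m$ for an absolute constant $c$. ■

## 5 The absolute stability problem

Consider the feedback system

$$\dot x=(A-K(t))x, \tag{12}$$

where $K(t)$ is diagonal, nonnegative, measurable and locally bounded. This is the absolute stability problem for the transfer matrix $(sI-A)^{-1}$ with sectors $[0,\infty)$. By [BY89, theorem 3.3 and corollary 3.4], the following are equivalent:

- $A$ is diagonal-SLS.
- A diagonal scaling makes $(sI-A)^{-1}$ positive real.
- The matrices $A,-u_1u_1^T,\dots,-u_mu_m^T$ have a simultaneous quadratic Lyapunov function.

The function $V$ of theorem 4.1 is convex and even in each coordinate, so $x_i\,\partial V/\partial x_i\ge0$. It is therefore a simultaneous Lyapunov function for these matrices and establishes stability of (12). Yet the scaled passivity test fails until the coupling has been reduced by a factor of order $\log m$.

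One might hope that theorem 3.1 extends to all simultaneous Lyapunov functions of these matrices. It is well known that stable switched systems need not have quadratic Lyapunov functions [DM99, AJ15]. The next result shows that, for this particular family, no fixed reduction of the coupling restores one.

**Theorem 5.1** *For every $\theta_0>0$ there is an $A\in\mathbb R^{4\times4}$ with negative diagonal such that (12) is exponentially stable, uniformly in $K(\cdot)$, while $A_\theta$ is not diagonal-SLS for any $\theta\ge\theta_0$.*

**Proof**

Let $\delta=(\theta_0/8)^2$. Write the state as $w=(x,y)\in\mathbb R^2\times\mathbb R^2$, and define $A$ by

$$\dot x=-\delta x+By,\qquad\epsilon\dot y=-Cx-y,\qquad B=\begin{bmatrix}1&1\\1&8\end{bmatrix},\quad C=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

Suppose that $p_1\oplus p_2\oplus\epsilon q_1\oplus\epsilon q_2$ establishes stability of $A_\theta$, where $\theta\ge\theta_0$. Put $t_{ij}=\sqrt{p_j/q_i}$. Restricting the Lyapunov inequality to the coordinates $x_j,y_i$ gives

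$$|B_{ji}t_{ij}-C_{ij}/t_{ij}|\le2\sqrt\delta/\theta\le1/4 .$$

Hence $t_{11},t_{12},t_{21}\in(7/8,8/7)$, and $t_{22}=t_{12}t_{21}/t_{11}>2/3$. But then $8t_{22}-2/t_{22}>7/3$, a contradiction.

We now prove stability for small $\epsilon$. Constants below may depend on $\delta$ but not on $\epsilon$. Let

$$\psi_1=x_1^2-x_1x_2+x_2^2,\qquad\psi_2=x_1^2-2x_1x_2+4x_2^2 .$$

Then $\psi_i\ge\|x\|^2/2$ and $B_{1i}x_1^3+B_{2i}x_2^3=\psi_i\,(Cx)_i$. Define

$$U=\tfrac14(x_1^4+x_2^4)+\tfrac\epsilon2\sum\psi_iy_i^2+\tfrac\epsilon{28}\|y\|^4 .$$

Along $\dot w=Aw$ the terms linear in $y$ cancel, leaving

$$\dot U=-\delta(x_1^4+x_2^4)-\sum\psi_iy_i^2-\tfrac17\|y\|^2\big(\|y\|^2+y^TCx\big)+O(\epsilon\|w\|^4).$$

Since $|y^TCx|\le\frac12\|y\|^2+\frac72\|x\|^2$, we obtain

$$\dot U\le-\delta(x_1^4+x_2^4)-\tfrac1{14}\|y\|^4+O(\epsilon\|w\|^4).$$

Also $U=O(\|w\|^4)$. So for small $\epsilon$ the function $W=U^{1/4}$ satisfies $\dot W\le-c_1\|w\|$, with $c_1>0$.

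Next we account for $K(t)$. Clearly $y_i\,\partial W/\partial y_i\ge0$. Moreover $\partial U/\partial x_j=x_j^3+O(\epsilon\|x\|\,\|y\|^2)$. The bounds $U\ge\|x\|^4/8$ and $U\ge\epsilon\|y\|^4/28$ show that $\sqrt\epsilon\,\|x\|\,\|y\|^2=O(U^{3/4})$. Hence $x_j\,\partial W/\partial x_j\ge-c_2\sqrt\epsilon\,|x_j|$ for some $c_2>0$. Set

$$V=W+c_2\sqrt\epsilon\,(|x_1|+|x_2|).$$

Along (12), the terms of $\dot V$ containing $K(t)$ have a nonpositive sum. Since $-\delta x+By=O(\|w\|)$, we have almost everywhere

$$\dot V\le-\big(c_1-O(\sqrt\epsilon)\big)\|w\|.$$

As $V$ is positive definite and homogeneous of degree one, this proves the theorem. ■

**Remark**

The convex hull of $\{V\le1\}$ is the unit ball of a simultaneous Lyapunov function of the kind constructed by Brayton and Tong. For small $\theta_0$, theorem 3.1 shows that every Lyapunov function for this $A$ must depend on the signs of the states.

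## 6 Nonexpansivity in composite norms

We now turn to $x(t+1)=Tx(t)$, with $x$ partitioned as in (1). Here we can also drop the requirement that the subsystem functions be quadratic. A *composite norm* has the form

$$\nu(x)=\phi(\nu_1(x_1),\dots,\nu_m(x_m)),$$

where the $\nu_i$ are arbitrary norms, and $\phi$ is a norm which is nondecreasing in each argument on $\mathbb R^m_+$.

**Theorem 6.1** *If $\nu$ is a composite norm and $\nu(Tx)\le\nu(x)$ for all $x$, then there is an invertible $F\in\bigoplus\mathbb R^{k_i\times k_i}$ with $\sigma_{max}(FTF^{-1})<40$.*

For Euclidean $\nu_i$ this follows from Krivine's theorem, with a better constant. Approximating general $\nu_i$ by their John ellipsoids gives the bound $K_G\max_i\sqrt{k_i}$. The point of theorem 6.1 is that neither $m$ nor the $k_i$ appear.

The proof truncates Gaussian vectors, in the spirit of the truncation proof of Grothendieck's inequality [DJT95, chapter 1], and uses standard Hermite smoothing. For a random vector $v$, write $\mathcal M(v)=\mathbf E\,vv^T$.

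Call a $k_i\times k_i$ matrix $Y\ge0$ *$r$-admissible* if there are jointly distributed vectors $g\sim N(0,Y)$ and $v$ with

$$\nu_i(v)\le r\ \text{ almost surely},\qquad\mathcal M(v-g)\le Y/144 .$$

Replacing $v$ by $\mathbf E(v\mid g)$, we may always take $v$ to be a function of $g$. The first lemma assembles such pairs from the separate blocks.

**Lemma 6.2** *Suppose that $X\ge0$ and $X_{ii}\le Y_i$, where each $Y_i$ is $r_i$-admissible. Then there are a matrix $Z\ge\frac34X$ and jointly distributed $g\sim N(0,Z)$ and $v$, such that $\nu_i(v_i)\le r_i$ for all $i$ and $\mathcal M(v-g)\le Z/36$.*

**Proof**

Let the function $f_i$ witness the admissibility of $Y_i$. Let $\mathcal Z$ be the nonempty compact convex set of matrices $Z\ge0$ with diagonal blocks $Y_i$. For $Z\in\mathcal Z$, take $g\sim N(0,Z)$ and $v_i=f_i(g_i)$, and put $R(Z)=144\,\mathcal M(v-g)$. Then $R(Z)_{ii}\le Y_i$.

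The map $R$ is continuous. For bounded continuous $f_i$, this follows by writing $g$ as $Z^{1/2}$ times a standard Gaussian vector and using dominated convergence. In general, approximate $f_i$ by such functions in mean square. The resulting approximation of $R$ is uniform on $\mathcal Z$, because the law of each $g_i$ is fixed.

For $S\ge0$ with $S_{ii}\le Y_i$, let $\widehat S=S+\bigoplus(Y_i-S_{ii})$. Then $\widehat S\in\mathcal Z$ and $\widehat S\ge S$. By Brouwer's theorem, some $Z\in\mathcal Z$ satisfies

$$Z=\tfrac34\widehat X+\tfrac14\widehat{R(Z)},$$

and this $Z$ satisfies both inequalities. ■

The second lemma recovers admissibility from a weaker approximation whose norm is bounded only on average.

**Lemma 6.3** *Let $g\sim N(0,Y)$ and $v$ be jointly distributed in $\mathbb R^{k_i}$, with $\mathcal M(v-g)\le Y/36$ and $\mathbf E\,\nu_i(v)\le r$. Then some $Y'\ge Y/1000$ is $r$-admissible.*

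**Proof**

The case $Y=0$ is trivial. Otherwise $r>0$. Both vectors lie in the range of $Y$ almost surely, so by restricting to this range and changing coordinates we may assume that $Y=I$.

Let $\chi=r/(r+\nu_i(v))$. Then $0<\chi\le1$, $\mathbf E\,\chi^{-1}\le2$, and $\nu_i(\chi v)\le r$. Let $f$ be the odd part of the function $g\mapsto\mathbf E(\chi v\mid g)$. Then $\nu_i(f)\le r$. Put

$$\Lambda=\mathbf E\,f(g)g^T=\mathbf E\,\chi vg^T .$$

Fix a unit vector $\xi$, and let $s=(\mathbf E\,\chi(\xi^Tg)^2)^{1/2}$. By the Cauchy–Schwarz inequality, $2/\pi=(\mathbf E|\xi^Tg|)^2\le2s^2$, so $s>0.56$. Writing $v=g+(v-g)$ and using $\chi^2\le\chi$, we find

$$\|\Lambda^T\xi\|\ge\xi^T\Lambda\xi\ge s^2-s/6>0.22,$$

$$\big(\mathbf E(\xi^Tf(g))^2\big)^{1/2}\le s+1/6\le4(s^2-s/6).$$

Thus $\Lambda\Lambda^T\ge0.0484\,I$ and $\mathcal M(f(g))\le16\Lambda\Lambda^T$.

Let $t=1/\sqrt{48}$, let $g'$ be an independent copy of $g$, and set

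$$v'=\mathbf E\big(f(tg+\sqrt{1-t^2}\,g')\mid g\big).$$

Then $\nu_i(v')\le r$. This averaging multiplies the Hermite component of $f$ of degree $j$ by $t^j$. Since $f$ is odd and its component of degree one is $\Lambda g$,

$$\mathcal M(v'-t\Lambda g)\le t^6\mathcal M(f(g))\le16t^6\Lambda\Lambda^T=\tfrac1{144}\,t^2\Lambda\Lambda^T .$$

So $Y'=t^2\Lambda\Lambda^T$ is $r$-admissible, and $Y'\ge I/1000$. ■

**Proof of theorem 6.1**

Suppose that no block diagonal $P>0$ satisfies $T^TPT<1600P$. We separate as in (4), with the cone of block diagonal positive semidefinite matrices in place of $\mathbb R^m_+$. This gives a nonzero $X\ge0$ with

$$(TXT^T)_{ii}\ge1600\,X_{ii},\qquad i=1,\dots,m .$$

Call $a>0$ *feasible* if there are $r\in\mathbb R^m_+$ with $\phi(r)\le1$, and $r_i$-admissible matrices $Y_i\ge aX_{ii}$. Small $a$ are feasible, by lemma 6.3 applied to $v=g\sim N(0,1000aX_{ii})$. The feasible $a$ are bounded, since admissibility implies $(11/12)^2Y_i\le\mathcal M(v)$, and the condition $\phi(r)\le1$ bounds $v$.

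Let $a$ be feasible, and apply lemma 6.2 to $aX$. Then $\nu(Tv)\le\nu(v)\le1$. Put $r_i'=\mathbf E\,\nu_i((Tv)_i)$. By convexity, $\phi(r')\le1$.

The Gaussian vector $(Tg)_i$ has covariance $(TZT^T)_{ii}\ge1200aX_{ii}$, and

$$\mathcal M\big((Tv)_i-(Tg)_i\big)\le(TZT^T)_{ii}/36 .$$

By lemma 6.3, $1.2a$ is feasible. This contradicts boundedness. Hence $P$ exists, and we take $F=P^{1/2}$. ■

**Remark**

It is not enough to assume that $\nu$ is invariant under sign changes of the blocks. To see this, we use the familiar device of anticommuting symmetric orthogonal matrices $\Gamma_1,\dots,\Gamma_m$. Let every block of $Tx$ equal $y=m^{-1/2}\sum\Gamma_ix_i$. Let $\nu(x)$ be the largest of the numbers $\|x_i\|$ and $m^{-1/2}\|\sum\pm\Gamma_ix_i\|$. Then $\nu(Tx)=\|y\|\le\nu(x)$. But if $x_i=\Gamma_ig$ with $g$ standard Gaussian, each $x_i$ has covariance $I$, while $y$ has covariance $mI$. So $\sigma_{max}(FTF^{-1})\ge\sqrt m$ for every block diagonal $F$.

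## 7 Conclusion

The convex test for a block diagonal quadratic Lyapunov function captures, to within a factor $O(\log m)$ in coupling strength, everything that can be established by combining strict quadratic subsystem Lyapunov functions. This order is attained. Without the composite form there is no bound, even for four states. In discrete time the loss is bounded by an absolute constant for all composite norms.

We have not optimized the constants, and the example of §4 is asymptotic and far too large for computation. We also leave open whether theorem 3.1 extends to continuous time systems with arbitrary subsystem norms.
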